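# The Value of Repeated Cross-Docking in Capacitated Location Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Cross-docking* allows a vehicle to collect its load from other vehicles at a hub rather than at a depot. We ask how much can be saved in *capacitated location routing* when this operation may be repeated, so that tours supplied at hubs supply further tours, while every tour still handles at most one vehicle load in total. We show that the gain never exceeds a factor of 2, however many stages are used. Any such solution can be converted efficiently into direct tours from the same depots, at no more than twice the routing cost, without splitting any demand that fits into a vehicle. The factor is best possible. If direct tours may split demands, we show that the worst-case gain from a single stage is exactly 3/2, which settles a question of Harks, König, and Matuschke. Further stages can gain more: at least $e/(e-1)$ in the limit for symmetric costs, and exactly 2 in the limit for asymmetric costs and many depots.

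## 1 Introduction

Goods often change vehicles several times between a depot and a client. Such transfers improve the use of vehicle capacity, but they also require coordination and handling. Before setting up a network of transfer points, a planner would therefore like to know how much more expensive it can be to do without one.

We study this question for the *capacitated location routing problem* (CLR). An instance consists of a set of *clients* $\mathscr C$ with demands $d_v>0$, a disjoint set of *facilities* $\mathscr F$ with opening costs $\phi(w)\ge 0$, and a vehicle capacity $u>0$. Travel costs $c\ge 0$ on $V=\mathscr C\cup\mathscr F$ satisfy the triangle inequality. They need not be symmetric unless we say so. A *direct* solution opens facilities and serves all demand by tours, each of which carries at most $u$ units and returns to the open facility it started from. Its cost is the sum of the opening and routing costs.

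A demand may be divided among several tours. We call a direct solution *unsplit* if each client $v$ is served by exactly $\lceil d_v/u\rceil$ tours. For $d_v\le u$ this is the usual single-tour property.

Harks et al. (2013) extend CLR by *consolidation tours*. Such a tour starts at a client node, its *hub*, where it receives its load from tours that come from facilities. They prove that this lowers the optimal cost by a factor of at most 4.38, and they ask for the true bound.

Their model suggests a further question, which to our knowledge has not been raised: *what can be gained if consolidation tours may supply other consolidation tours?* The goods may now pass through many stages, and at every stage they can be divided and mixed again. Eliminating the stages one by one loses a constant factor each time, so it does not reveal the true cost of doing without all of them.

**Definition 1.1.** $\mathrm{OPT}_k$ denotes the minimum cost of a solution with at most $k$ stages of consolidation tours (Problem 2.1), and $\mathrm{OPT}_\infty:=\inf_k \mathrm{OPT}_k$. The minimum cost of an unsplit solution is denoted by $\mathrm{OPT}_{\mathrm{un}}$.

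Thus $\mathrm{OPT}_0$ is the optimum of CLR, $\mathrm{OPT}_1$ is the optimum in the cross-docking model of Harks et al., and

$$\mathrm{OPT}_{\mathrm{un}}\ge \mathrm{OPT}_0\ge \mathrm{OPT}_1\ge\dots\ge \mathrm{OPT}_\infty .$$

Our main result is that this entire chain lies within a factor of 2.

### 1.1 Previous Results

**Location Routing.** Harks et al. (2013) give a 4.38-approximation algorithm for CLR with symmetric costs. Zhao et al. (2025) improve the factor to 4.169, and to 4.091 if demands may be split. Carrasco Heine et al. (2023) consider facility capacities, which their algorithm may exceed by a bounded amount.

**Cross-Docking.** The bound of 4.38 on $\mathrm{OPT}_0/\mathrm{OPT}_1$ is a by-product of the algorithm of Harks et al., whose lower bounds remain valid under cross-docking. When facilities are free, they obtain 4.

Somewhat better bounds can be extracted from tour partitioning (Haimovich and Rinnoy Kan, 1985; Altinkemer and Gavish, 1987; Li and Simchi-Levi, 1990), applied to the facilities of an optimal solution and an optimal travelling salesman tour. For symmetric costs, this gives a factor of 3 for direct solutions and 4 for unsplit ones. With a single facility, the factors are 2 and 3. We know of no better bounds, even for one stage.

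Related comparisons have been made in other models. Charikar et al. (2001) bound the benefit of intermediate drops in the $k$-delivery TSP by 4, and Nakao and Nagamochi (2008) study the benefit of one transfer point in pickup and delivery.

**Split Deliveries.** Archetti et al. (2006) prove that $\mathrm{OPT}_{\mathrm{un}}\le 2\,\mathrm{OPT}_0$ in single-depot vehicle routing, and that this is tight. Our main theorem contains this bound as the case without consolidation tours.

**Unsplittable and Confluent Flows.** Dinitz et al. (1999) round a single-source flow to an unsplittable flow while exceeding each capacity by at most the largest demand. In our setting, this bounds the *amount of goods* crossing a tour by $2u$. It does not bound the *number of vehicles* to which these goods belong, and each of these vehicles may have to pay for the tour. Confluent flows (Chen et al., 2007) would need only one vehicle per tour, but they can overload it by a logarithmic factor.

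The cycles in our Lemma 2.3 are a variant of the alternating cycles of Dinitz et al. and of the sawtooth cycles of Chen et al., which are also used by Donovan et al. (2007). What we add is a rule for merging demands during the rounding, which limits every tour to two vehicles of the original capacity.

### 1.2 Our contribution and structure of the paper

In Section 2 we convert a solution with any number of stages into an unsplit solution in which every original tour is driven at most twice. Hence split deliveries and arbitrarily many stages of cross-docking together have the same worst-case benefit as split deliveries alone. The conversion keeps the open facilities, at most doubles the number of vehicles at each of them, and increases the amount shipped from each by at most $u$.

In Section 3 we determine the exact gain from one stage when demands may be split. In Section 4 we show that this bound does not survive further stages. Table 1 collects the results. All upper bounds hold for asymmetric costs and any number of facilities. We conclude in Section 5 with the cases that remain open.

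| Ratio | Supremum | Lower bound uses |
|---|---|---|
| $\mathrm{OPT}_{\mathrm{un}}/\mathrm{OPT}_k$, any $0\le k\le\infty$ | exactly $2$ | symmetric costs, one facility |
| $\mathrm{OPT}_0/\mathrm{OPT}_1$ | exactly $3/2$ | symmetric costs, one facility |
| $\mathrm{OPT}_0/\mathrm{OPT}_\infty$, symmetric costs | between $\frac{e}{e-1}$ and $2$ | one facility |
| $\mathrm{OPT}_j/\mathrm{OPT}_\infty$, any finite $j\ge0$ | exactly $2$ | asymmetric costs, many facilities |

Table 1: Worst-case ratios. The lower bound in the first row is due to Archetti et al. (2006).

## 2 Removing Any Number of Stages

We begin with a formal statement of the model. We then represent solutions as flows, describe the conversion algorithm, and analyze it. A *tour* is a closed walk $T$ with vertex set $V(T)$ and cost $c(T)$.

**Problem 2.1** (Capacitated Location Routing with $k$ Stages of Cross-Docking)**.**

*Input:* an instance of CLR.

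*Task:* Find a set $F\subseteq\mathscr F$ and a finite family $\mathscr T$ of tours, each with a *stage* $\ell(T)\in\{0,\dots,k\}$ and a *base* $h_T\in V(T)$, together with *deliveries* $x_{vT}\ge 0$ and *transfers* $y_{ST}\ge0$. Define the *load* of $T$ as
$$q(T):=\sum_{v\in\mathscr C}x_{vT}+\sum_{T'\in\mathscr T}y_{TT'}.$$
We require that

1. $h_T\in F$ if $\ell(T)=0$, and $h_T\in\mathscr C$ otherwise,
2. $\sum_{T}x_{vT}=d_v$ for all $v\in\mathscr C$, where $x_{vT}>0$ only if $v\in V(T)$,
3. $\sum_{S}y_{ST}=q(T)$ if $\ell(T)\ge1$, where $y_{ST}>0$ only if $\ell(S)<\ell(T)$ and $h_T\in V(S)$,
4. $q(T)\le u$ for all $T\in\mathscr T$.

The objective is to minimize $\sum_{w\in F}\phi(w)+\sum_{T\in\mathscr T}c(T)$.

Tours of stage 0 are *facility tours*. All others are *consolidation tours*, and their bases are *hubs*. For $k=1$ we obtain the model as described in the text of Harks et al. (2013): clients may be served by tours of either kind, and hubs are supplied by facility tours.

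Both of our conversions build new tours from old ones in the following way.

**Lemma 2.2.** *Let $Z$ be a nonempty set of tours whose union is connected when directions are ignored, and let $w$ be a vertex of this union. Then there is a tour starting at $w$ that visits all vertices of the union and costs at most $\sum_{T\in Z}c(T)$.*

*Proof.* Two closed walks with a common vertex can be spliced into one without changing the direction of either. Repeat this until a single closed walk remains. □

### 2.1 The Supply Network

Fix a solution to Problem 2.1. Divide the demand of each client $v$ into $\lceil d_v/u\rceil$ *orders*, all but at most one of size exactly $u$, and distribute the deliveries $x_{vT}$ among them. The number of orders of $v$ is at most the number of tours serving $v$.

A *bundle* $b$ consists of a nonempty set of orders, of total size $d(b)$, and a set $Z(b)$ of tours. Its *region* $R(b)$ is the graph formed by the tours in $Z(b)$ and the clients of its orders. Initially every order is a bundle of its own with $Z(b)=\emptyset$, so its region is a single vertex.

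The *supply network* is a directed graph whose nodes are the bundles, the tours, and the open facilities. Tours and facilities are called *carriers*, and we regard a facility $w$ as having the vertex set $\{w\}$. The network carries the following flow:

- each facility tour $T$ receives $q(T)$ from the facility $h_T$;
- each tour $S$ sends $y_{ST}$ to the tour $T$;
- each tour sends to each bundle the amount it delivers to it.

Throughout, arcs without flow are deleted and parallel arcs are combined. If $(X,Y)$ is an arc, we say that $X$ *supplies* $Y$. The *load* of a carrier is its outflow. Note that two carriers joined by an arc have a vertex in common.

Our algorithm modifies this network while maintaining three invariants.

**(I1)** The network is acyclic. Facilities have no incoming arcs, and bundles have no outgoing arcs. Flow is conserved at tours, and each bundle $b$ receives $d(b)$. No carrier has a larger load than it had initially, and every arc between two carriers was present initially.

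**(I2)** Every bundle $b$ has $d(b)\le u$. Its region is connected and contains a vertex of each carrier that supplies $b$.

**(I3)** Every order lies in exactly one bundle. A tour that is still in the network lies in no set $Z(b)$, and a deleted tour lies in at most two. Bundles that have already been served are counted here as well.

All three hold initially. A bundle is *private* if it has exactly one supplier, and *shared* otherwise. A carrier is *removable* if it supplies no other carrier and at most one shared bundle. It may supply any number of private bundles.

The next lemma shows that we can make progress even when no carrier is removable.

**Lemma 2.3.** *Suppose that (I1) holds and that the network contains a carrier, but no removable one. Then the flow can be changed so that (I1) is preserved, no arc is created, and at least one arc disappears.*

*Proof.* Let $D$ be the network without its private bundles. In $D$, the following statements hold.

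(a) Every bundle has at least two incoming arcs.

(b) Every carrier has an outgoing arc, and a carrier that supplies a bundle has at least two.

Statement (a) is the definition of a shared bundle. For (b), a carrier that is not removable supplies another carrier or at least two shared bundles.

Start a walk in $D$ at any carrier. At a carrier, move *forward* along an outgoing arc. At a bundle, move *backward* along an incoming arc. In both cases avoid the arc just traversed, which is possible by (a) and (b). As soon as a node is repeated, we have found a cycle with distinct arcs. On this cycle, every carrier is left by a forward arc and every bundle by a backward arc. Since no two bundles are adjacent, every bundle is entered by a forward arc.

Let $\varepsilon>0$ be the smallest flow on a forward arc of the cycle. Decrease the flow on all forward arcs by $\varepsilon$, and increase the flow on all backward arcs by $\varepsilon$. There are three kinds of nodes on the cycle.

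- A bundle loses $\varepsilon$ on one incoming arc and gains $\varepsilon$ on another.
- A carrier entered by a backward arc gains $\varepsilon$ on one outgoing arc and loses $\varepsilon$ on another.
- A carrier entered by a forward arc is a tour, and both its inflow and its outflow drop by $\varepsilon$.

Hence (I1) is preserved, and the flow on some forward arc becomes zero. □

### 2.2 Algorithm

The algorithm dismantles the network from the clients towards the facilities. When a tour is removed, all its private bundles fit into one vehicle, because the tour carried them in full. We merge them and let this vehicle drive the tour once. The shared bundle, if there is one, gets a second copy of the tour. The former suppliers of the tour then supply these bundles directly. A merged bundle may become shared in this step, and it is then treated like any other shared bundle.

---

**Algorithm 1:** Removing cross-docking and split deliveries.

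**Input:** A solution to Problem 2.1 with any number of stages.
**Output:** An unsplit solution.

Construct the supply network. **While** it contains a carrier, perform one of the following steps.

**Cycle step** (no carrier is removable):
1. Change the flow as in Lemma 2.3.

**Tour step** (a tour $T$ is removable):
1. Merge the private bundles of $T$, if any, into one bundle by uniting their orders and their sets $Z$.
2. Add $T$ to $Z(b)$ for each of the at most two bundles $b$ that it now supplies.
3. Send the flow entering $T$ directly to these bundles, giving each the amount it received from $T$. Fill one bundle after the other, so that at most one incoming arc of $T$ is divided.
4. Delete $T$.

**Facility step** (a facility $w$ is removable):
1. For each bundle $b$ supplied by $w$, apply Lemma 2.2 to $Z(b)$ and output the resulting tour, based at $w$ and delivering the orders of $b$.
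2. Decompose the flow into paths from facilities to bundles, and subtract all paths ending in these bundles.
3. Delete these bundles and $w$.

---

### 2.3 Analysis

We first verify the invariants, and then derive the cost bound from (I3).

**Lemma 2.4.** *Algorithm 1 maintains (I1)–(I3) and terminates in time polynomial in the size of the instance and the given solution.*

*Proof.* Cycle steps and facility steps create no arcs, increase no loads, and do not alter the orders or the set $Z$ of any bundle. They preserve flow conservation and the inflow of all remaining bundles. Hence they maintain the invariants.

Consider a tour step for $T$. Since $T$ supplies no carrier, all its outflow goes to bundles and equals its inflow, so the rerouting is possible. It leaves the loads of the other carriers unchanged and creates only arcs into bundles. This gives (I1).

The private bundles of $T$ receive all their flow from $T$. Their total size is therefore at most the load of $T$, which is at most $u$ by (I1). The region of every bundle supplied by $T$ was connected and met $T$. After adding $T$, the regions of the merged bundle and of the shared bundle are thus connected. They still meet their remaining old suppliers. Every new supplier is a former supplier of $T$ and so has a vertex on $T$. This gives (I2).

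The tour $T$ is added to at most two sets $Z(b)$. Merging bundles never increases the number of sets containing a tour. This gives (I3).

For the running time, a tour step replaces $p$ incoming and $r\in\{1,2\}$ outgoing arcs by at most $p+r-1$ arcs, or it deletes an isolated tour. So every step decreases the number of arcs plus the number of carriers. Each step takes polynomial time. For rational input, all flow values remain integer multiples of a common denominator of the input, and they are bounded by the total demand. □

**Theorem 2.5.** *Given a solution to Problem 2.1 with any number of stages, Algorithm 1 computes an unsplit solution with the same open facilities and at most twice the routing cost. At each facility, the number of tours based there at most doubles, and the amount shipped increases by at most $u$. In particular,*
$$\mathrm{OPT}_{\mathrm{un}}\le 2\,\mathrm{OPT}_\infty .$$

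*Proof.* At termination there are no carriers. Since every bundle in the network has positive inflow, there are no bundles either. Thus every bundle has been served in a facility step.

Suppose that $b$ is served from $w$. The arc $(w,b)$ was created when a facility tour based at $w$ was deleted, and this tour was added to $Z(b)$. By (I2), the union of $Z(b)$ is connected and contains the clients of $b$, and $d(b)\le u$. So Lemma 2.2 yields a feasible tour of cost at most $\sum_{T\in Z(b)}c(T)$.

Each order is delivered by one tour, so the solution is unsplit. By (I3), its routing cost is at most
$$\sum_b\sum_{T\in Z(b)}c(T)\le 2\sum_{T\in\mathscr T}c(T).$$

Every new tour based at $w$ uses an old facility tour based at $w$, and each of those is used at most twice. This bounds the number of tours. Finally, when $w$ is deleted, the total size of its private bundles is at most its initial load. It serves at most one further bundle, whose size is at most $u$. □

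The factor 2 cannot be improved, as is known from Archetti et al. (2006). For an example, place $2m-1$ clients of demand $\frac{m}{2m-1}u$ at a common location at distance 1 from a single free facility. Then $\mathrm{OPT}_0\le 2m$, whereas $\mathrm{OPT}_{\mathrm{un}}=2(2m-1)$, because no two clients fit into one vehicle.

**Remark 2.6.** The proof uses hubs only to ensure that tours exchanging goods have a common vertex. It therefore also applies if a consolidation tour may pick up goods at several places, provided the total amount it handles is at most $u$. Moreover, the set of served clients does not change. Theorem 2.5 and Theorem 3.1 below thus carry over to the prize-collecting and group variants of Harks et al. (2013).

## 3 Special Case: A Single Stage

We now turn to the question of Harks et al. (2013), in which there is one stage and direct tours may split demands. Splitting gives a new option: a consolidation tour can be driven by each of its suppliers.

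### 3.1 Algorithm

We first make the transfers form a forest, a step familiar from Lenstra et al. (1990). Each consolidation tour is then either shared among its suppliers or given a vehicle of its own.

---

**Algorithm 2:** Removing a single stage.

**Input:** A solution to Problem 2.1 with $k=1$.
**Output:** A direct solution.

**Forest phase:**
1. Discard all consolidation tours of load zero.
2. Form the bipartite graph joining a facility tour $S$ and a consolidation tour $H$ whenever $y_{SH}>0$.
3. While it contains a cycle, alternately increase and decrease $y$ along the cycle until an edge disappears.
4. Root each component of the resulting forest at a facility tour.

**Assignment phase:**
Give each facility tour $S$ a *regular vehicle*, which drives $S$ and makes the deliveries $x_{vS}$. Then treat each consolidation tour $H$ as follows.

(a) If $H$ has no child, or has exactly one child $S$ and $c(H)\le c(S)$, then for each neighbor $S'$ of $H$, the regular vehicle of $S'$ also drives $H$. It delivers $x_{vH}\,y_{S'H}/q(H)$ to each client $v$.

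(b) Otherwise, an additional vehicle drives $H$ and a cheapest child of $H$, and makes the deliveries $x_{vH}$.

---

**Theorem 3.1.** *Given a solution with one stage, Algorithm 2 computes a direct solution with the same open facilities and at most $3/2$ times the routing cost. In particular, $\mathrm{OPT}_0\le\frac32\,\mathrm{OPT}_1$.*

*Proof.* The forest phase preserves all loads. Every remaining consolidation tour has a neighbor, so the roots can be chosen as stated.

The regular vehicle of $S$ carries at most $q(S)\le u$, and an additional vehicle for $H$ carries $q(H)\le u$. The tours driven by any one vehicle have a connected union containing a facility tour. By Lemma 2.2, they can be combined into one tour from an open facility. All demands are met.

Let $K(H)$ be the set of children of $H$, and let $\Delta(H)$ be the cost incurred for $H$ in excess of $c(H)$.

- If $K(H)=\emptyset$, then $\Delta(H)=0$.
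- If $K(H)=\{S\}$, then $\Delta(H)=\min\{c(H),c(S)\}$.
- If $|K(H)|\ge2$, then $\Delta(H)=\min_{S\in K(H)}c(S)$.

In every case,
$$\Delta(H)\le\frac12\Big(c(H)+\sum_{S\in K(H)}c(S)\Big).$$
Each facility tour is the child of at most one consolidation tour. Summing over $H$ shows that the total excess is at most half the original routing cost. □

### 3.2 Lower bound on the gain

In this and the following constructions, $u=1$, all facilities are free, and $c$ is the shortest path distance in a given graph. We regard tours as closed walks in that graph.

**Proposition 3.2.** *For every $n\ge2$, there is an instance with one facility and symmetric costs such that $\mathrm{OPT}_1\le 8n-4$ and $\mathrm{OPT}_0\ge 12n-8$.*

*Proof.* Take a facility $r$ and a client $h$. Add $2n$ *midpoints*, each joined to both $r$ and $h$ by edges of cost 1. Add $n-1$ *leaves*, each joined to $h$ by an edge of cost 2. The leaves have demand 1. The midpoints and $h$ have demand $\delta:=1/(2n+1)$.

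For a solution with cross-docking, pair the midpoints and drive the facility tour $(r,a,h,a',r)$ for each pair $\{a,a'\}$. After serving the midpoints, these $n$ tours have total spare capacity $n-2n\delta=n-1+\delta$. This suffices to serve $h$ and to fill one consolidation tour from $h$ to each leaf. There are $2n-1$ tours, each of cost 4.

Now consider a direct solution. If a leaf is served by just one tour, call this tour *dedicated*. It serves no other client and costs at least 8. Every other leaf is served by at least two non-dedicated tours, which together spend at least 8 on its edge. Every midpoint is served by a non-dedicated tour, which spends at least 2 on the edges at that midpoint. No cost has been counted twice, so the total is at least $8(n-1)+4n$. □

Letting $n$ grow, we obtain the answer to the question of Harks et al.

**Theorem 3.3.** *The supremum of $\mathrm{OPT}_0/\mathrm{OPT}_1$ is exactly $3/2$. This remains true for instances with symmetric costs and a single free facility.*

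## 4 The Benefit of Further Stages

Since the bound in Theorem 2.5 does not depend on the number of stages, one might expect the same of Theorem 3.1. We show that this is false already for symmetric costs. We then show that, for asymmetric costs, no fixed number of stages improves on the factor 2.

### 4.1 Symmetric Costs

In the following instance, vehicles unload steadily as they move away from the facility. Cross-docking allows the remaining goods to be moved onto fewer vehicles at every stage.

**Proposition 4.1.** *Let $k\ge1$ and $m:=k+1$. Over instances with one facility and symmetric costs,*
$$\sup\frac{\mathrm{OPT}_0}{\mathrm{OPT}_k}\ \ge\ \frac{1}{1-(1-1/m)^m}.$$
*This bound exceeds $3/2$ for $k=5$ and tends to $e/(e-1)>1.58$.*

*Proof.* Let $N:=m^m$ and $n_i:=N(1-1/m)^i$ for $i=0,\dots,m$. These numbers are positive integers. Take a facility $h_0$ and clients $h_1,\dots,h_m$. For $i=0,\dots,m-1$, add $2n_i$ midpoints of demand $1/(2m)$, each joined to both $h_i$ and $h_{i+1}$ by edges of cost 1. For some $0<\delta<1/m$, let $h_1,\dots,h_{m-1}$ have demand $\delta$, and let $h_m$ have demand $n_m-(m-1)\delta$.

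At stage $i\in\{0,\dots,m-1\}$, use $n_i$ tours of the form $(h_i,a,h_{i+1},a',h_i)$, which together visit all midpoints between $h_i$ and $h_{i+1}$. Each serves its two midpoints. In equal shares, these tours also serve $h_{i+1}$ and supply the next stage, if there is one. Since $n_i=n_i/m+n_{i+1}$, downward induction shows that the total load of stage $i$ is $n_i-i\delta\le n_i$. So the solution is feasible, and
$$\mathrm{OPT}_k\le4\sum_{i=0}^{m-1}n_i=4mN\big(1-(1-1/m)^m\big).$$

We claim that a direct tour $T$ delivers at most $c(T)/(4m)$ to the midpoints and $h_m$ together. If $T$ visits $h_m$, then $c(T)\ge4m$, and the claim follows from the capacity bound. Otherwise, $T$ visits at most $c(T)/2$ midpoints, each of demand $1/(2m)$, and the claim holds again.

The total demand of these clients is $N-(m-1)\delta$. Hence $\mathrm{OPT}_0\ge4m\big(N-(m-1)\delta\big)$, and the bound follows as $\delta\to0$. For $m=6$ it equals $46656/31031>3/2$. □

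### 4.2 Asymmetric Costs

Fix $k\ge1$ and an integer $n\ge2$, and let $m_i:=n^{2i}$ for $i=0,\dots,k$. Our instance consists of many *lanes*, along which full vehicles make small deliveries, and of *rings*, which replace the amounts delivered. These amounts decrease rapidly along a lane. The rings near its end are cheap when used for such tiny amounts, but too expensive to make up for earlier deliveries.

**Lanes.** There is a lane for every vector $z\in\prod_{i=1}^k\{0,\dots,m_i-1\}$. Let $N$ be the number of lanes. Lane $z$ has a facility $p_0(z)$ and clients $p_1(z),\dots,p_k(z)$ and $a_0(z),\dots,a_k(z)$. We omit $z$ when the lane is clear.

For $i<k$, *segment* $i$ is the directed cycle $p_i\to a_i\to p_{i+1}\to p_i$. Segment $k$ is the directed cycle $p_k\to a_k\to p_k$. The arc $(p_i,a_i)$ is called *gate* $i$ and costs 1. All other arcs of the lane cost 0. The demands are
$$d_{a_k}=1,\qquad d_{a_{i-1}}=d_{p_i}=\frac1{2m_i}\quad(i=1,\dots,k).$$

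**Rings.** For each $i\in\{1,\dots,k\}$ and each choice of all coordinates except the $i$th, add an *$i$-ring*. This is a directed cycle that starts at a new facility, visits $p_i(z)$ for $z_i=0,1,\dots,m_i-1$ in this order, and returns to that facility. Its last arc costs $n^{2i-1}$, and its other arcs cost 0.

The resulting graph is strongly connected.

**Lemma 4.2.** $\mathrm{OPT}_k\le(k+1+k/n)N$.

*Proof.* Use every ring as a facility tour. Use segment $i$ of every lane as a tour of stage $i$, with base $p_i$ and load 1. For $i<k$, this tour serves $a_i$ and hands the remainder to the next segment. The tour of segment $k$ serves $a_k$.

At each $p_i$ on its way, an $i$-ring delivers $1/(2m_i)$ to $p_i$ and hands the missing $1/(2m_i)$ to segment $i$. Its load is therefore 1. The segments cost $(k+1)N$ in total. For each $i$, the $i$-rings cost $(N/m_i)\,n^{2i-1}=N/n$. □

The product structure ensures that no tour can use only the free part of a ring.

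**Lemma 4.3.** *A closed walk that uses an arc of an $i$-ring costs at least $n^{2i-1}$.*

*Proof.* Label every vertex of lane $z$ with $z_i$. Label the facility of an $l$-ring with $l\ne i$ with the common $i$th coordinate of its lanes. Label the facilities of $i$-rings with $-1$.

The label is constant along all arcs outside the $i$-rings, and it increases along every arc of an $i$-ring except the last. A closed walk using an arc of an $i$-ring must therefore use the last arc of some $i$-ring. □

**Lemma 4.4.** *For $0\le j<k$,*
$$\mathrm{OPT}_j\ge\Big(1-\frac{4k(k+1)}n\Big)(2k+1-j)\,N.$$

*Proof.* Consider a solution with at most $j$ stages. We may assume that it costs at most $2(k+1)N$, since otherwise the bound holds.

Decompose the flow in its initial supply network into paths, which we call *parcels*. Each parcel is carried by at most $j+1$ tours, because stages increase strictly along it. The parcels carried by any one tour have total amount at most 1. By following the tours of a parcel from base to base, and the last one to the destination, we obtain a directed walk from a facility to the destination that uses only arcs of these tours.

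For $i\in\{0,\dots,k\}$, call a parcel *$i$-irregular* if one of its tours uses an arc of an $l$-ring with $l>i$. No parcel is $k$-irregular. For $i<k$, Lemma 4.3 shows that there are at most $2(k+1)N/n^{2i+1}$ such tours. The same expression thus bounds the total amount of $i$-irregular parcels.

Call a lane *good* if, for every $i\in\{0,\dots,k\}$, the $i$-irregular parcels destined for its client $a_k$ have total amount less than $1/(2m_i)$. For each $i<k$, the number of lanes violating this condition is at most
$$\frac{2(k+1)N}{n^{2i+1}}\cdot 2m_i=\frac{4(k+1)N}{n}.$$
It therefore suffices to show that the gates of a good lane are traversed at least $2k+1-j$ times in total.

Fix a good lane. The set $\{a_i,p_{i+1},a_{i+1},\dots,p_k,a_k\}$ contains no facility. It can be entered only through gate $i$ or through an arc of an $l$-ring with $l>i$. Moreover, gate $i$ is the only arc entering $a_i$. Hence the following parcels are carried by a tour that traverses gate $i$:

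(i) all parcels for $a_i$;

(ii) all parcels for $a_k$ that are not $i$-irregular. Their total amount exceeds $1-1/(2m_i)$.

In particular, every gate is traversed. Call gate $i$ *single* if only one tour traverses it, and denote this tour by $T_i$.

Suppose that gates $i<i'$ are single and $T_i=T_{i'}$. By (i) for gate $i$ and (ii) for gate $i'$, the load of this tour exceeds
$$\frac1{2m_{i+1}}+1-\frac1{2m_{i'}}\ge1,$$
which is impossible. So distinct single gates have distinct tours.

Since the lane is good, some parcel for $a_k$ is not $0$-irregular, and hence is not $i$-irregular for any $i$. By (ii), this parcel is carried by the tours of all single gates. There are thus at most $j+1$ single gates, and the gates are traversed at least $2(k+1)-(j+1)$ times. □

**Theorem 4.5.** *Over instances with asymmetric costs and any number of facilities,*
$$\sup\frac{\mathrm{OPT}_j}{\mathrm{OPT}_k}\ge2-\frac{j+1}{k+1}\quad\text{for all }0\le j<k,\qquad\text{and}\qquad \sup\frac{\mathrm{OPT}_j}{\mathrm{OPT}_\infty}=2\quad\text{for all }j\ge0 .$$

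*Proof.* The first statement follows from Lemmas 4.2 and 4.4 as $n\to\infty$. Letting $k\to\infty$ gives the lower bound in the second. The upper bound follows from $\mathrm{OPT}_j\le\mathrm{OPT}_{\mathrm{un}}$ and Theorem 2.5. □

## 5 Summary & Outlook

We compared direct delivery with networks in which goods may change vehicles repeatedly and each tour handles at most one vehicle load. However many stages such a network has, driving each of its tours at most twice suffices to serve all clients directly and without unnecessary splitting. If splitting is allowed, the worst-case gain from one stage is exactly 3/2. For asymmetric costs it rises to 2 as stages are added. These results compare optimal values and convert given solutions. They do not improve the approximation factors for CLR itself.

We have not determined the supremum of $\mathrm{OPT}_0/\mathrm{OPT}_k$ for finite $k\ge2$. For asymmetric costs it lies between $2-\frac1{k+1}$ and 2, and the lower end is the correct value for $k=1$. For symmetric costs and unboundedly many stages, it lies between $e/(e-1)$ and 2. The construction in Section 4.2 depends on one-way rings, so it also leaves open whether, for symmetric costs, a bounded number of stages always comes within a factor of $1+\varepsilon$ of $\mathrm{OPT}_\infty$.

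Finally, our analysis does not cover vehicles that are reloaded along the way and thereby handle more than $u$ units on one tour. It would be interesting to know whether the factor 2 for unsplit solutions persists in that model when there is a single depot.

## References

Altinkemer, K., B. Gavish. 1987. Heuristics for unequal weight delivery problems with a fixed error guarantee. *Operations Research Letters* **6**(4) 149–158.

Archetti, C., M. W. P. Savelsbergh, M. G. Speranza. 2006. Worst-case analysis for split delivery vehicle routing problems. *Transportation Science* **40**(2) 226–234.

Carrasco Heine, F., A. Demleitner, J. Matuschke. 2023. Bifactor approximation for location routing with vehicle and facility capacities. *European Journal of Operational Research* **304**(2) 429–442.

Charikar, M., S. Khuller, B. Raghavachari. 2001. Algorithms for capacitated vehicle routing. *SIAM Journal on Computing* **31**(3) 665–682.

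Chen, J., R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, A. Vetta. 2007. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *Journal of the ACM* **54**(4), Article 16.

Dinitz, Y., N. Garg, M. X. Goemans. 1999. On the single-source unsplittable flow problem. *Combinatorica* **19**(1) 17–41.

Donovan, P., F. B. Shepherd, A. Vetta, G. Wilfong. 2007. Degree-constrained network flows. *STOC '07*, 681–688.

Haimovich, M., A. H. G. Rinnoy Kan. 1985. Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research* **10**(4) 527–542.

Harks, T., F. G. König, J. Matuschke. 2013. Approximation algorithms for capacitated location routing. *Transportation Science* **47**(1) 3–22. Also Preprint 2010/10, Technische Universität Berlin, revised 2012.

Lenstra, J. K., D. B. Shmoys, É. Tardos. 1990. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* **46** 259–271.

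Li, C., D. Simchi-Levi. 1990. Worst-case analysis of heuristics for multidepot capacitated vehicle routing problems. *ORSA Journal on Computing* **2**(1) 64–73.

Nakao, Y., H. Nagamochi. 2008. Worst case analysis for a pickup and delivery problem with single transfer. *RIMS Kôkyûroku* **1584**.

Zhao, J., M. Xiao, S. Wang. 2025. Enhanced approximation algorithms for the capacitated location routing problem. arXiv:2503.12502.
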